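\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{teo}{\sc Theorem}[section]
\newtheorem{lem}[teo]{\sc Lemma}
\newtheorem{cor}[teo]{\sc Corollary}
\newtheorem{defi}[teo]{\sc Definition}
\newtheorem{obs}[teo]{\sc Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\large\bf Controllability to rest of the Lazer--McKenna bridge\\ with delayed hangers and a localized control: a sharp criterion}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\footnotesize\noindent
{\bf Abstract.} We ask whether a suspension bridge whose hangers respond with a delay $r$ can be brought to equilibrium, and left there, by a force acting on a fixed interior subinterval $\omega$ of the deck. For a nonzero linear delayed force this is impossible in general. For the slackening force $\alpha w^+(t-r)$, $\alpha>0$, and a static load, we prove that it is possible from every initial history in time $T$ if and only if $T>r$ and no hanger outside $\omega$ is stretched at equilibrium. This covers the unloaded bridge and requires no smallness assumption. For the unloaded bridge we also find all nonzero delayed laws $\alpha w^+-\beta w^-$ for which every motion can be stopped. The proof sends wave packets along the tubes of a Besicovitch set. The hangers rectify them into upward impulses at chosen places of the uncontrolled deck.\\[3pt]
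{\bf Keywords.} Suspension bridge, delay, controllability to rest, minimal time, impulses, Besicovitch set.\\[3pt]
{\bf AMS (MOS) subject classification:} Primary 93B05; Secondary 93C20, 35R10, 74K10.\par}

\section{Introduction}

A system with delay that passes through an equilibrium need not stay there, because its past continues to act on it. To stop it, one must steer a whole segment of its history. For partial differential equations with localized controls this is a serious obstacle, and controllability to rest is known to fail for equations with memory \cite{IP}. Positive results have been obtained when the control region moves and sweeps the domain \cite{CZZ,LZZ}, or, for the retarded heat equation, when the delay coefficient decays rapidly at the final time \cite{ABDM}.

Lazer and McKenna \cite{LM} described the downward deflection $w$ of a bridge deck by the hinged beam equation
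\[
w_{tt}+cw_t+dw_{xxxx}+kw^+=p(t,x),\qquad 0<x<1 .
\]
Here $s^{\pm}=\max(\pm s,0)$, so the hangers pull when stretched and do nothing when slack. Exact controllability of this model without delay was studied by Leiva \cite{Le} and Yu \cite{Yu}. Zouhair and Leiva \cite{ZL} added impulses, delays and nonlocal conditions. Their control acts on the whole deck, their exact result assumes small Lipschitz constants, and their target is the instantaneous state $(w,w_t)(T)$.

This leaves open whether a delayed bridge can be made to \emph{stay} at rest. A control on the whole deck can simply cancel the delayed force, so we fix $\omega=(a,b)$, with $0<a<b<1$, and consider
\begin{equation}\label{main}
\left\{\begin{array}{l}
w_{tt}+cw_t+dw_{xxxx}+kw^++f(w(t-r,x))=p+\one_\omega u,\qquad t>0,\\[1mm]
w=w_{xx}=0\quad\text{at }x=0,1,\\[1mm]
w=\rho\ \text{ for }-r<t<0,\qquad (w,w_t)(0)=(w^0,w^1),
\end{array}\right.
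\end{equation}
where $c,k\ge0$, $d,r>0$, and
\[
f(s)=\alpha s^+-\beta s^-,\qquad (\alpha,\beta)\in\R^2\setminus\{(0,0)\}.
\]
The case $\alpha=\beta$ is a linear delay. The case $\alpha>0=\beta$ describes hangers that slacken and deliver part of their force late (all of it, if $k=0$).

Our main result, Theorem \ref{thA}, concerns the slackening case with a static load. Every initial history can be brought to the equilibrium $w_e$ for good in time $T$ if and only if $T>r$ and $w_e\le0$ outside $\omega$. Thus an unloaded bridge can always be stopped, while a load that keeps some uncontrolled hanger stretched rules this out. For $p=0$, Theorem \ref{thB} shows that every motion can be stopped at $w=0$ exactly when one of $\alpha,\beta$ is zero and the other is positive. We know of no earlier result in which a fixed localized control stops every solution although a time-independent delay term acts on the whole domain.

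Several ideas are borrowed. Placing wave packets on a Besicovitch set is due to Fefferman \cite{Fe}. Our set is a variant of Sawyer's digit construction, as presented in \cite{Wo}, and is related to the Venetian blinds of \cite{Fa}. Producing new forces by feeding fast oscillations into a nonlinearity is familiar from \cite{AS}. The use of a large auxiliary loop follows Coron's return method \cite{Co}.

As in \cite{ZL}, let $\X=L^2(0,1)$, with norm $\|\cdot\|$, and let $A=\partial_x^4$ with hinged boundary conditions. Its eigenfunctions are $\phi_n=\sin n\pi x$. We put
\[
\X^{1/2}=H^2\cap H^1_0(0,1),\qquad \|v\|_{1/2}=\|v_{xx}\|,\qquad Z=\X^{1/2}\times\X .
\]
The uncontrolled part of the deck is $D=(0,a)\cup(b,1)$. The embedding $\X^{1/2}\subset C^1[0,1]$ is compact, and
\begin{equation}\label{emb}
|v(x)|\le \|v\|_{C^1}\phi_1(x)\le C\|v\|_{1/2}\,\phi_1(x),\qquad v\in\X^{1/2}.
\end{equation}

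\section{Preliminaries and formulation of the problem}

A \emph{datum} is a triple $(\rho,w^0,w^1)\in L^\infty(-r,0;\X)\times Z$. We take $p\in L^\infty_{\rm loc}([0,\infty);\X)$ and $u\in L^2_{\rm loc}([0,\infty);\X)$. The nonlinearities are globally Lipschitz, so the method of steps gives a unique mild solution of \eqref{main}, whose \emph{state} $(w,w_t)$ belongs to $C([0,\infty);Z)$.

\begin{defi}[Controllability to rest]
Let $p$ be independent of time, and let $w_e$ be a stationary solution of \eqref{main} with $u=0$. A datum is brought to rest at $w_e$ in time $T$ if some control gives $w(t)=w_e$ for all $t\ge T$. The system is controllable to rest at $w_e$ in time $T$ if this holds for every datum.
\end{defi}

Such a control necessarily vanishes on $\omega$ for $t>T+r$.

The nonlinearities are positively homogeneous. Hence the substitution $w(t)=e^{-ct/2}W(\sqrt d\,t)$ turns the equation, after renaming, into
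\begin{equation}\label{norm}
Lw+kw^++f(w(t-r))=p+\one_\omega u,\qquad L=\partial_t^2+A-\gamma ,
\end{equation}
with $\gamma=c^2/(4d)\ge0$. The coefficients $k,\alpha,\beta$ are multiplied by positive constants, and $T/r$ is unchanged. We study \eqref{norm} for all real $\gamma$ and $k$. Within this class, when $p=0$, the change $w\mapsto-w$ acts by
\begin{equation}\label{mirror}
(\gamma,k,\alpha,\beta)\longmapsto(\gamma-k,-k,\beta,\alpha).
\end{equation}

A \emph{motion} on an interval $I$ is a mild solution $w\in C(I;\X^{1/2})\cap C^1(I;\X)$ of $Lw=g$ for some $g\in L^2_{\rm loc}(I;\X)$. Its \emph{energy norm} is $\sup_I\|(w,w_t)\|_Z$. Motions with matching states can be concatenated. We write
\[
g\doteq h\quad\text{if $g=h$ for almost all $(t,x)$ with $x\in D$.}
\]
A motion that satisfies \eqref{norm} on $D$ is a controlled solution: one defines $u$ as the residual on $\omega$.

The solution of $Lw=g$ with zero state at $s_0$ is $\int_{s_0}^t\mathcal S(t-s)g(s)\,ds$, where $\mathcal S(t)=\sin(t\sqrt{A-\gamma})/\sqrt{A-\gamma}$. For bounded $t$, expansion in the $\phi_n$ gives
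\begin{equation}\label{sine}
\|\mathcal S(t)g\|_{1/2}\le C\|g\|,\qquad \|\mathcal S(t)g\|_{1/2}\le C|t|\,\|g\|_{1/2}.
\end{equation}
The only controllability result that we import is linear.

\begin{teo}[See \cite{Ha,TW,DO}]\label{lin}
Let $\gamma\in\R$ and $I=[s_0,s_1]$, with $s_0<s_1$. There is a bounded linear operator $\Gamma:Z\to L^2(I\times\omega)$ such that the solution of $Lw=\one_\omega\Gamma z$ with zero state at $s_0$ has state $z$ at $s_1$.

Consequently, for $z_0,z_1\in Z$ and $g\in L^2(I;\X)$, there is a motion from $z_0$ to $z_1$ with $Lw\doteq g$ and with energy norm at most $C(\|z_0\|_Z+\|z_1\|_Z+\|g\|_{L^2})$.
\end{teo}

For $\gamma=0$ this is the exact controllability of the hinged beam in any time \cite{Ha,TW}. By \cite{DO}, exact controllability persists, in every larger time, under a compact perturbation of the generator for which the Fattorini--Hautus test holds. Here the perturbation $(w,w_t)\mapsto(0,\gamma w)$ is compact on $Z$. The test holds because the eigenvalues of $A$ are simple and no $\phi_n$ vanishes identically on $\omega$. Since $\gamma$ is arbitrary, \eqref{sine} and Theorem \ref{lin} also apply to $L+k$.

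\section{Obstructions to controllability}

In this section we show that the uncontrolled part of the deck usually remembers its initial state.

\begin{teo}\label{neg}
Consider system \eqref{main}.
\begin{enumerate}
\item[(i)] Let $\alpha>0=\beta$, let $p$ be static, and suppose that a datum is brought to rest at $w_e$ in time $T$. Then $w^0=w_e$ on $D_+=\{x\in D:w_e(x)>0\}$. If $T\le r$, then also $(w^0)^+=w_e^+$ on $D$.
\item[(ii)] Let $p=0$, and assume that $\alpha\beta\ne0$ or $\min(\alpha,\beta)<0$. If a datum is brought to rest at $0$ in some time, then $w^0=w^1=0$ on $D$.
\end{enumerate}
\end{teo}

\begin{proof}
(i) Suppose $w=w_e$ on $(S,\infty)\times U$, where $S\ge0$ and $U\subset D$ is open. The equation then gives $w^+=w_e^+$ on $(S-r,\infty)\times U$. With $U=D$ and $S=T\le r$, this proves the second claim. With $U=D_+$, it gives $w=w_e$ on $(S-r,\infty)\times D_+$, and iteration proves the first.

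(ii) We use the form \eqref{norm}. Suppose $w=0$ on $[S,\infty)\times D$, with $S>0$, and put $S'=\max(S-r,0)$. It suffices to prove that $w=0$ on $[S',S]\times D$, and then to iterate. The equation gives $f(w)=0$ on this set, which settles the case $\alpha\beta\neq0$.

In the remaining case we may assume $\alpha<0=\beta$, by \eqref{mirror}. Then $V=-w$ satisfies
\[
V\ge0,\qquad LV=\alpha w^+(t-r)\le0\qquad\text{on }(S',S)\times D .
\]
For $[x_1,x_2]\subset D$, let $\psi=\big(((x-x_1)(x_2-x))^+\big)^4\in H^4(0,1)$. On $(x_1,x_2)$ the derivative $\psi''''$ is bounded, and it is positive near both endpoints. Hence $\psi''''\ge-C\psi$. The function $m(t)=\int V\psi\,dx\ge0$ therefore satisfies
\[
m''\le\gamma m-\int V\psi''''\,dx\le C'm,\qquad m(S)=m'(S)=0 .
\]
Thus $0\le m(t)\le C'\int_t^S(s-t)m(s)\,ds$, and Gronwall's lemma gives $m=0$ on $[S',S]$. Since $[x_1,x_2]$ is arbitrary, $V=0$ on $[S',S]\times D$.
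\end{proof}

\begin{obs}\label{brake}
The last argument also shows that a slack deck on which no force acts in $D$ cannot be steered to $w=0$ while staying slack, unless it already vanishes on $D$. So it is not enough to switch off the delayed force by slackening the hangers. That force must also serve as the brake.
\end{obs}

\section{Impulses generated by wave bursts}

In this section we show that waves launched from $\omega$ can imitate any nonnegative extra stretching of the hangers in $D$. We begin with the geometry of their paths.

\begin{lem}\label{kak}
Let $\delta,\varepsilon>0$, let $[x_0-\delta,x_0+\delta]\subset(0,1)$, and put
\[
E=\{x\in[-1,1]:|x-x_0|\ge\delta\}.
\]
There are affine functions $\ell_1,\dots,\ell_M$, with distinct positive slopes, such that the intervals $I_i(x)=\ell_i(x)+[0,\frac1{4M}]$ are pairwise disjoint for $x\in[x_0,x_0+\delta/2]$, while $|\bigcup_iI_i(x)|\le\varepsilon^2$ for $x\in E$.
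\end{lem}

\begin{proof}
Take an integer $K\ge2$ with $(6/\delta+2)/K\le\varepsilon^2$. Choose points $x_1,\dots,x_n\in E$ such that every point of $E$ is within $1/K$ of one of them. Number them so that $1/(x_0-x_j)$ decreases with $j$. Put $M=K^n$ and, for $i=(i_1,\dots,i_n)\in\{0,\dots,K-1\}^n$, set
\[
g_j(x)=\frac{x-x_j}{x_0-x_j}=1+\frac{x-x_0}{x_0-x_j},\qquad
\ell_i(x)=\sum_{j=1}^n i_jK^{-j}g_j(x).
\]

Let $x\in[x_0,x_0+\delta/2]$. Then $g_1(x)\ge\dots\ge g_n(x)\ge1/2$. If $i$ and $i'$ first differ at the place $j$, with $i_j>i'_j$, then
\[
\ell_i(x)-\ell_{i'}(x)\ge g_j(x)\Big(K^{-j}-\sum_{l=j+1}^n(K-1)K^{-l}\Big)\ge\frac1{2M}.
\]

Now let $x\in E$, and choose $j$ with $|x-x_j|\le1/K$. Then $|g_j(x)|\le1/(K\delta)$, and $|g_l(x)|\le2/\delta$ for all $l$. Hence
\[
\Big|\sum_{l\ge j}i_lK^{-l}g_l(x)\Big|\le 3K^{-j}/\delta .
\]
So the points $\ell_i(x)$ lie in $K^{j-1}$ intervals of length $6K^{-j}/\delta$. Since $1/M\le K^{-j}$, their $1/M$-neighbourhood has measure at most $(6/\delta+2)/K$.

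Finally, change each slope by less than $1/(16M)$ to make the slopes distinct, and add a common linear function to make them positive. Both conclusions hold for the resulting lines.
\end{proof}

\begin{defi}[Burst]
A burst is a family of smooth real functions $\xi_N$ on $\R\times[0,1]$, indexed by a sequence $N\to\infty$, that satisfy the hinged boundary conditions, $L\xi_N\doteq0$, and
\begin{equation}\label{decay}
|\xi_N|+N^{-2}|\partial_t\xi_N|\le C_jN(1+N|t|)^{-j}\qquad\text{for every }j .
\end{equation}
It has profile $G$ if $\int_\R\xi_N^+(t,\cdot)\,dt\to G$ weakly-$*$ in $L^\infty(D)$.
\end{defi}

A burst tends to zero in measure, but its positive part tends to the impulse $\delta_0(t)G(x)$ on $D$. Although the waves must travel from $\omega$, this impulse can be concentrated anywhere.

\begin{lem}\label{prof}
Finite sums of burst profiles are dense in the cone $\{g\in L^2(D):g\ge0\}$.
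\end{lem}

\begin{proof}
Let $[x_0-\delta,x_0+\delta]\subset(0,a)$ and $0<\varepsilon<1/200$. Take the lines of Lemma \ref{kak}, and write their slopes as $1/(2m_i)$. Choose a real function $h(\sigma)=\int\hat h(\nu)e^{\mathrm i\nu\sigma}d\nu$, with $\hat h\in C_c^\infty(\R)$, such that
\[
\|h-\one_{[0,1/(4M)]}\|_{L^1}\le\varepsilon/M .
\]
For large $N$, put $\tau_i=N^2m_i^2+N\nu$, $\kappa_i=(\tau_i^2+\gamma)^{1/4}$, and
\[
\zeta_N(t,x)=N\,{\rm Re}\sum_{i=1}^M\int\hat h(\nu)\,
e^{\mathrm i(\tau_it-\kappa_ix-\nu\ell_i(0))}\,d\nu .
\]
This function solves $\zeta_{tt}+\zeta_{xxxx}-\gamma\zeta=0$ on $\R^2$. On the support of $\hat h$ we have
\[
\kappa_i=Nm_i+\frac{\nu}{2m_i}+O(1/N),
\]
and every $\nu$-derivative of the remainder is also $O(1/N)$. Set $\sigma=Nt$ and $\vartheta_i=Nm_i^2\sigma-Nm_ix$. Integration by parts in $\nu$ gives, for every $j$ and uniformly in $|x|\le1$,
\[
N^{-1}\zeta_N=\sum_i h(\sigma-\ell_i(x))\cos\vartheta_i+O\big(N^{-1}(1+|\sigma|)^{-j}\big).
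\]
The same integration by parts shows that $\zeta_N$ satisfies \eqref{decay}. In $L^1(d\sigma)$, the function $N^{-1}\zeta_N$ is therefore within $\varepsilon+O(1/N)$ of
\[
S_N=\sum_i\one_{I_i(x)}(\sigma)\cos\vartheta_i .
\]

The $m_i^2$ are distinct and positive, so $\int S_N^2\,d\sigma=\frac18+O(1/N)$. For large $N$, the Cauchy--Schwarz inequality gives $\int|S_N|\,d\sigma\le|\bigcup_iI_i(x)|^{1/2}$. When the intervals are disjoint, $\int S_N^+d\sigma=\frac1{4\pi}+O(1/N)$. Up to errors $O(1/N)$, uniform in $x$, we obtain
\begin{gather*}
\int|\zeta_N|\,dt\le\tfrac12+\varepsilon\ \text{ on }[-1,1],\qquad
\int|\zeta_N|\,dt\le2\varepsilon\ \text{ on }E,\\
\int\zeta_N^+\,dt\ge\tfrac1{4\pi}-\varepsilon\ \text{ on }[x_0,x_0+\delta/2].
\end{gather*}

Let $\chi$ be smooth, equal to $1$ on $[0,a]$ and to $0$ on $[b,1]$. Then
\[
\xi_N(t,x)=\chi(x)\big(\zeta_N(t,x)-\zeta_N(t,-x)\big)
\]
is a burst, and along a subsequence it has a profile $G$. Since $[-1,0]\subset E$,
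\begin{equation}\label{peak}
0\le G\le1,\qquad G\le4\varepsilon\ \text{ if }|x-x_0|\ge\delta,\qquad
\int_{|x-x_0|<\delta}G\,dx\ge\frac\delta{40}.
\end{equation}
The reflection $x\mapsto1-x$ gives such profiles for $x_0\in(b,1)$ as well.

Suppose now that $\psi\in L^2(D)$ satisfies $\int\psi G\ge0$ for all profiles $G$. If $x_0$ were a Lebesgue point with $\psi(x_0)<0$, then \eqref{peak} would give
\[
0\le\frac\delta{40}\psi(x_0)+\int_{|x-x_0|<\delta}|\psi-\psi(x_0)|\,dx+4\varepsilon\|\psi\|_{L^1}.
\]
This is false if first $\delta$ and then $\varepsilon$ is taken small. Hence $\psi\ge0$. Positive multiples of profiles are profiles, so the Hahn--Banach theorem completes the proof.
\end{proof}

\begin{teo}\label{relax}
Let $J$ be a bounded open interval, and let $0\le H\in L^2(J;\X)$. There are smooth motions $\xi_n$, with compact support in $J$ in time, and motions $\eta_n$ on $\bar J$, with zero state at both ends, such that:
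\begin{enumerate}
\item[(i)] $\xi_n\to0$ in measure on $J\times(0,1)$, and $L\xi_n\to0$ in $L^2(J\times D)$;
\item[(ii)] $L\eta_n\doteq\xi_n^+-H$, and $\eta_n\to0$ in $Y=C(\bar J;C^1[0,1])$.
\end{enumerate}
\end{teo}

\begin{proof}
Consider forces $g=g_0+\sum_j\delta_{s_j}g_j$, with $g_0\in L^1(J;\X)$ and finitely many impulses $g_j\in\X$ at times $s_j\in J$. We measure them by $\|g_0\|_{L^1(J;\X)}+\sum_j\|g_j\|$. Let $z(g)$ be the final state that $\one_Dg$ produces from zero through Duhamel's formula. Let $\K g$ be the solution of
\[
L\eta=\one_Dg-\one_\omega\Gamma z(g)
\]
with zero initial state. Its final state is also zero.

The linear operator $\K$ sends bounded sets of forces to bounded sets of $L^\infty(J;\X^{1/2})\cap{\rm Lip}(J;\X)$. These are relatively compact in $Y$, by the Arzel\`a--Ascoli theorem. We claim that, for a bounded sequence of forces $g^n$,
\begin{equation}\label{weak}
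\int_J\langle \one_Dg^n,\psi\rangle\to0\ \text{ for all }\psi\in C(\bar J;\X)
\quad\Longrightarrow\quad \K g^n\to0\ \text{ in }Y .
\end{equation}
Indeed, $z(g^n)$, and hence $\Gamma z(g^n)$, tends weakly to zero. The kernel $s\mapsto\one_{s<t}\mathcal S(t-s)$ is strongly continuous because $\mathcal S(0)=0$. So $(\K g^n)(t)\to0$ weakly for each $t$, and compactness gives \eqref{weak}.

In particular, $(s,g)\mapsto\K(\delta_sg)$ is continuous from $J\times\X$ to $Y$, and
\[
\K H=\int_J\K(\delta_sH(s))\,ds .
\]
By Lemma \ref{prof}, $\K H$ lies in the closed convex cone generated by the elements $\K(\delta_sG)$, with $s\in J$ and $G$ a burst profile. Given $n$, we can thus find finitely many $s_j$ and $G_j$ such that
\[
\Big\|\K H-\sum_j\K(\delta_{s_j}G_j)\Big\|_Y<\frac1n .
\]
By continuity we may take the $s_j$ distinct.

Let $\xi^j_N$ be a burst with profile $G_j$. Choose $\theta_j\in C_c^\infty(J;[0,1])$, equal to $1$ near $s_j$, with disjoint supports, and put
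\[
\xi=\sum_j\theta_j(t)\,\xi^j_{N_j}(t-s_j,x).
\]
Let all the $N_j$ tend to infinity. By \eqref{decay}, $\xi\to0$ in measure. On $D$, the function $L\xi$ contains only terms with derivatives of the $\theta_j$, so it tends to zero uniformly there.

Since the supports are disjoint, $\xi^+=\sum_j\theta_j\,(\xi^j_{N_j})^+(t-s_j)$. By \eqref{decay}, $\one_D\xi^+$ is bounded in $L^1(J;\X)$ and converges to $\sum_j\delta_{s_j}G_j$ when tested against $C(\bar J;\X)$. Hence \eqref{weak} gives $\|\K(\xi^+-H)\|_Y<2/n$ for large $N_j$. We take the $N_j$ so large that also $\|L\xi\|_{L^2(J\times D)}<1/n$ and $|\{|\xi|>1/n\}|<1/n$. Then $\xi_n=\xi$ and $\eta_n=\K(\xi^+-H)$ have the required properties.
\end{proof}

\section{Controllability to rest}

In this section we first prove that any solution can be merged exactly with any motion that is slack on $D$. The load may depend on time.

\begin{teo}\label{join}
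In \eqref{norm}, let $\gamma,k\in\R$ and $\alpha>0=\beta$. Assume either that $\gamma\ge0$ and $T>r$, or that $T\ge2r$. Let $w^*$ be a motion on $[T_*,\infty)$, where $0\le T_*<T$, such that
\[
Lw^*\doteq p,\qquad w^*\le0\ \text{ on }[T_*,\infty)\times D .
\]
Then, for every datum, there is a control for which $w(t)=w^*(t)$ for all $t\ge T$.
\end{teo}

\begin{proof}
We may let the system run for a while with $u=0$ and then shift the origin of time. Under either hypothesis we may therefore assume
\[
r<T<2r,\qquad-\gamma(2r-T)^2<\pi^2 .
\]
Fix $\mu>0$ with $(\mu^4-\gamma)(2r-T)^2<\pi^2$. For a small $\delta>0$, put
\[
T_3=T-r,\qquad T_2=T_3-\delta,\qquad T_1=T_3-2\delta ,
\]
so that $0<T_1<T_2<T_3<r$ and $w^*$ is defined on $[T-2\delta,\infty)$. On $(0,r)$ the force $q=p-\alpha\rho^+(t-r)$ is known, and it belongs to $L^\infty(0,r;\X)$.

For each $\nu>0$, fix a smooth function $\Phi_\nu$, positive on $(0,1)$, that equals $\sinh\nu x$ on $[0,a]$ and $\sinh\nu(1-x)$ on $[b,1]$. It satisfies the hinged conditions and $A\Phi_\nu\doteq\nu^4\Phi_\nu$, and it is bounded below by a positive multiple of $\phi_1$.

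We shall make the hangers in $D$ taut on $[T_1,T_3)$ and slack on $(T_3,T)$. The delayed effect of the taut phase is the brake of Remark \ref{brake}. The delayed effect of bursts, emitted during $(0,T_1)$, keeps the hangers slack while the deck is prepared for braking.

\medskip\noindent
\emph{Step 1: release and braking.} Let $y$ and $z$ solve the scalar problems
\begin{align*}
y''+(\mu^4-\gamma)y+ky^+&=0,& y(T_3)&=0,\quad y'(T_3)=-1,\\
z''+(\mu^4-\gamma)z&=-\alpha y(t-r),& z(T)&=z'(T)=0 .
\end{align*}
Since $r-T_3=2r-T$, the choice of $\mu$ gives $y<0$ on $(T_3,r]$. Also $z(t)\sim-\alpha(T-t)^3/6$ as $t\uparrow T$. We fix $\delta$ so small that $y/(T_3-t)$ has a positive lower bound on $[T_1,r]\setminus\{T_3\}$, and $-z/(T-t)^3$ has one on $[r+T_1,T)$.

Let $v$ have zero state at $T_3$ and solve $(L+k)v=q$ on $[T_1,T_3]$ and $Lv=q$ on $[T_3,r]$. Let $\tilde v$ have zero state at $T$ and solve $L\tilde v=-\alpha v(t-r)$ on $[r+T_1,T]$. The two bounds in \eqref{sine} give, in turn,
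\begin{gather*}
\|v(t)\|_{1/2}\le C|t-T_3|,\\
\|\tilde v(t)\|_{1/2}\le C\int_t^T(s-t)(T-s)\,ds\le C(T-t)^3 .
\end{gather*}
Define
\[
W=\lambda y\Phi_\mu+v\ \text{ on }[T_1,r],\qquad
W=w^*+\lambda z\Phi_\mu+\tilde v\ \text{ on }[r+T_1,T].
\]
By \eqref{emb}, we can fix $\lambda$ so large that, for $x\in D$,
\begin{equation}\label{signs}
\begin{aligned}
W&\ge(T_3-t)\phi_1&&\text{on }[T_1,T_3],\\
W&\le-(t-T_3)\phi_1&&\text{on }[T_3,r],\\
W&\le-(T-t)^3\phi_1&&\text{on }[r+T_1,T].
\end{aligned}
\end{equation}

We fill the two gaps by Theorem \ref{lin}. On $[0,T_1]$ we start from $(w^0,w^1)$ and require $LW\doteq q$. On $[r,r+T_1]$ we require $LW\doteq p$. The result is a motion on $[0,T]$ that has the same state as $w^*$ at $T$ and satisfies
\begin{equation}\label{W}
LW+kF+\alpha F(t-r)\doteq p .
\end{equation}
Here $F=\rho^+$ on $(-r,0)$, $F=W$ on $(T_1,T_3)$, and $F=0$ otherwise. In the two gaps we have no information on the sign of $W$.

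\medskip\noindent
\emph{Step 2: a solution with extra stretching.} Put $J=(0,T_1)$ and $\Omega=2\pi/T_1$, and choose $\nu>0$ with $\nu^4\ge\gamma+\Omega^2+|k|$. For $t\in J$, let
\[
B=(1-\cos\Omega t)\Phi_\nu,\qquad Q=\Omega^2\Phi_\nu+(\nu^4-\gamma-\Omega^2)B ,
\]
and extend both by zero. Then $B\ge0$ is a motion on $\R$, and $LB\doteq Q$. On $J$ we have $Q\ge\Omega^2\Phi_\nu+|k|B$. For $\Lambda>0$, set
\[
\bar w=W-\Lambda kB-\Lambda\alpha B(t-r),\qquad H=\one_J\,(\Lambda Q-\bar w^+).
\]
On $J$ we have $B(t-r)=0$, so $H\ge\Lambda\Omega^2\Phi_\nu-W^+$. By \eqref{emb}, $H\ge0$ when $\Lambda$ is large.

Now consider the interval $[r,r+T_1]$, on which $B(t)=0$. By \eqref{signs}, \eqref{emb} and continuity, $W/\phi_1$ has a negative upper bound on $D$ for $t$ near either endpoint. On the remaining compact subinterval, $B(t-r)/\phi_1$ has a positive lower bound and $W/\phi_1$ is bounded. Since $\alpha>0$, we can fix $\Lambda$ so large that $H\ge0$ and, for some $c_0>0$,
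\begin{equation}\label{margin}
\bar w\le-c_0\phi_1\qquad\text{on }[r,r+T_2]\times D .
\end{equation}

Outside $J\cup(J+r)$ we have $\bar w=W$. Extend $\bar w$ by $\rho$ for $t<0$. Then \eqref{signs} and \eqref{margin} give $F+\Lambda Q\doteq\bar w^++H$ on $(-r,T)$, and \eqref{W} becomes
\begin{equation}\label{bar}
L\bar w+k(\bar w^++H)+\alpha(\bar w^++H)(t-r)\doteq p\qquad\text{on }(0,T).
\end{equation}

\medskip\noindent
\emph{Step 3: replacing $H$ by bursts.} Take $\xi_n$ and $\eta_n$ from Theorem \ref{relax}, extended by zero. On $[0,r]$ we look for a solution of the form
\[
w_n=\bar w+\xi_n-k\eta_n+v_n,
\]
and we write $R_n=w_n^+-\bar w^+-\xi_n^+$. The inequality $|(s+s')^+-s^+-(s')^+|\le\min(|s|,|s'|)$ gives
\begin{equation}\label{R}
|R_n|\le|v_n|+|k\eta_n|+\min(|\bar w|,|\xi_n|).
\end{equation}
The last two terms tend to zero in $L^2$, the last one by dominated convergence in measure.

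On $[0,T_1]$, let $v_n$ be the solution, with zero initial state, of the globally Lipschitz semilinear equation
\[
Lv_n=-\one_D(L\xi_n+kR_n).
\]
By \eqref{R} and Gronwall's lemma, $v_n\to0$ in energy norm. By \eqref{bar},
\[
Lw_n\doteq q-k(\bar w^++H)-k(\xi_n^+-H)-kR_n=q-kw_n^+ .
\]

On $[T_1,T_2]$, we use Theorem \ref{lin} to steer $v_n$ to the zero state, with $(L+k)v_n\doteq0$ and with energy norm tending to zero. On $[T_2,r]$ we put $v_n=0$. For large $n$, \eqref{signs} and \eqref{emb} give $w_n>0$ on $[T_1,T_2]\times D$. Hence $Lw_n+kw_n^+\doteq q$ on all of $(0,r)$. Moreover, $R_n\to0$ in $L^2(0,r;\X)$, and $R_n=0$ on $(T_2,r)$.

\medskip\noindent
\emph{Step 4: the delayed effect of the bursts.} Theorem \ref{lin} gives motions $\tilde v_n$ on $[r,r+T_2]$, with zero state at both ends and energy norm tending to zero, such that $L\tilde v_n\doteq-\alpha R_n(t-r)$. Extend them by zero, and put
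\[
w_n=\bar w-\alpha\eta_n(t-r)+\tilde v_n\qquad\text{on }[r,T].
\]
Both corrections vanish after $r+T_2$, and they tend to zero in $C^1[0,1]$ uniformly in time. By \eqref{emb}, \eqref{signs} and \eqref{margin}, for large $n$,
\begin{equation}\label{slack}
w_n\le0\qquad\text{on }[T-r,T]\times D .
\end{equation}
In particular $kw_n^+\doteq0$ on $(r,T)$. On that interval, \eqref{bar} gives
\[
Lw_n\doteq p-\alpha\big[(\bar w^++H)+(\xi_n^+-H)+R_n\big](t-r)=p-\alpha w_n^+(t-r).
\]

Fix such an $n$. The states match at every junction, so $w_n$ is a motion that starts from $(w^0,w^1)$ and satisfies \eqref{norm} on $(0,T)\times D$. At time $T$ it has the same state as $w^*$, and we continue it by $w^*$. For $t>T$, both hanger terms vanish on $D$, by \eqref{slack} and the sign of $w^*$. Thus \eqref{norm} holds on $(0,\infty)\times D$, and the residual on $\omega$ is the required control.
\end{proof}

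We return to the original system. For $\alpha>0=\beta$ and $p\in\X$, the equation $dAw_e+(k+\alpha)w_e^+=p$ is strongly monotone, so there is exactly one equilibrium $w_e$.

\begin{teo}\label{thA}
Let $c,k\ge0$, $d,r,\alpha>0$ and $\beta=0$, and let $p\in\X$ be independent of time. System \eqref{main} is controllable to rest at $w_e$ in time $T$ if and only if
\[
T>r\qquad\text{and}\qquad w_e\le0\ \text{ on }(0,1)\setminus\omega .
\]
In particular, the unloaded bridge is controllable to rest at $0$ exactly for $T>r$.
\end{teo}

\begin{proof}
Both conditions are necessary by Theorem \ref{neg}(i). If they hold, then $dAw_e=p$ on $D$. The substitution leading to \eqref{norm} therefore turns $w_e$ into a motion $w^*$ as in Theorem \ref{join}, with $\gamma\ge0$.
\end{proof}

\begin{teo}\label{thB}
Let $c,k\ge0$, $d,r>0$, $p=0$ and $(\alpha,\beta)\ne(0,0)$. System \eqref{main} is controllable to rest at $0$ in some time if and only if one of $\alpha,\beta$ is zero and the other is positive. In that case every $T\ge2r$ suffices.
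\end{teo}

\begin{proof}
Necessity follows from Theorem \ref{neg}(ii). For sufficiency we apply Theorem \ref{join} with $w^*=0$, after using \eqref{mirror} if $\beta>0=\alpha$.
\end{proof}

Finally, we add to \eqref{main} the impulses and nonlocal conditions of the exact controllability problem in \cite{ZL}. With $\mathbf z=(w,w_t)$, they have the form
\begin{align*}
&w_t(t_j^+)=w_t(t_j^-)+\mathcal I_j(t_j,\mathbf z(t_j)),&&0<t_1<\dots<t_m,\\
&\mathbf z(s)+\mathfrak G(\mathbf z(\tau_1+s),\dots,\mathbf z(\tau_l+s))=\varrho(s),&&-r\le s\le0,
\end{align*}
where $0<\tau_1<\dots<\tau_l$. The second line replaces the initial conditions.

\begin{cor}
In the setting of Theorem \ref{thA}, let $w_e\le0$ outside $\omega$, and put $t_*=\max(t_m,\tau_l)$. Suppose that the problem with these impulses and nonlocal conditions has, for $u=0$, a mild solution on $[-r,t_*]$ that is bounded in $Z$. Then, for every $T>t_*+r$, some control continues this solution so that $w(t)=w_e$ for all $t\ge T$.
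\end{cor}

\begin{proof}
The additional conditions involve only times up to $t_*$. Apply Theorem \ref{thA} to the history on $(t_*-r,t_*)$ and the state at $t_*^+$.
\end{proof}

\section{Conclusions and remarks}

Once the control is localized and the bridge must stay at rest, controllability depends on the shape of the delayed force rather than on its size. For the unloaded bridge, an arbitrarily small linear delay term destroys it. An arbitrarily large slackening delay term only imposes the waiting time $r$. Under a static load, the slackening delay can be overcome exactly when no uncontrolled hanger is stretched at equilibrium.

Our controls contain very high frequencies, and the proof gives no estimate of their cost as $T\downarrow r$. We have not determined the minimal time for the law $\alpha=0<\beta$. It would also be interesting to treat distributed delays $\int_0^rK(s)w^+(t-s)\,ds$. When $K$ does not vanish near $s=0$, the bursts already act on the release phase of Step 1, and the present construction does not apply.

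\begin{thebibliography}{99}

\bibitem{AS} Agrachev, A. A. and Sarychev, A. V., Navier--Stokes equations: controllability by means of low modes forcing, \emph{J. Math. Fluid Mech.} \textbf{7} (2005), 108--152.

\bibitem{ABDM} Ammar Khodja, F., Bouzidi, C., Dupaix, C. and Maniar, L., Null controllability of retarded parabolic equations, \emph{Math. Control Relat. Fields} \textbf{4} (2014), 1--15.

\bibitem{CZZ} Chaves-Silva, F. W., Zhang, X. and Zuazua, E., Controllability of evolution equations with memory, \emph{SIAM J. Control Optim.} \textbf{55} (2017), 2437--2459.

\bibitem{Co} Coron, J.-M., \emph{Control and Nonlinearity}, American Mathematical Society, 2007.

\bibitem{DO} Duprez, M. and Olive, G., Compact perturbations of controlled systems, \emph{Math. Control Relat. Fields} \textbf{8} (2018), 397--410.

\bibitem{Fa} Falconer, K. J., Sets with prescribed projections and Nikodym sets, \emph{Proc. London Math. Soc.} (3) \textbf{53} (1986), 48--64.

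\bibitem{Fe} Fefferman, C., The multiplier problem for the ball, \emph{Ann. of Math.} \textbf{94} (1971), 330--336.

\bibitem{Ha} Haraux, A., S\'eries lacunaires et contr\^ole semi-interne des vibrations d'une plaque rectangulaire, \emph{J. Math. Pures Appl.} \textbf{68} (1989), 457--465.

\bibitem{IP} Ivanov, S. and Pandolfi, L., Heat equation with memory: lack of controllability to rest, \emph{J. Math. Anal. Appl.} \textbf{355} (2009), 1--11.

\bibitem{LM} Lazer, A. C. and McKenna, P. J., Large-amplitude periodic oscillations in suspension bridges: some new connections with nonlinear analysis, \emph{SIAM Rev.} \textbf{32} (1990), 537--578.

\bibitem{Le} Leiva, H., Exact controllability of the suspension bridge model proposed by Lazer and McKenna, \emph{J. Math. Anal. Appl.} \textbf{309} (2005), 404--419.

\bibitem{LZZ} L\"u, Q., Zhang, X. and Zuazua, E., Null controllability for wave equations with memory, \emph{J. Math. Pures Appl.} \textbf{108} (2017), 500--531.

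\bibitem{TW} Tucsnak, M. and Weiss, G., \emph{Observation and Control for Operator Semigroups}, Birkh\"auser, 2009.

\bibitem{Wo} Wolff, T., Recent work connected with the Kakeya problem, in \emph{Prospects in Mathematics}, American Mathematical Society, 1999, 129--162.

\bibitem{Yu} Yu, L., \emph{Exact controllability of the Lazer--McKenna suspension bridge equation}, Ph.D. dissertation, University of Nevada, Las Vegas, 2014.

\bibitem{ZL} Zouhair, W. and Leiva, H., Controllability of suspension bridge model proposed by Lazer and Mckenna under the influence of impulses, delays, and non-local conditions, arXiv preprint, December 2022.

\end{thebibliography}
\end{document}
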